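# On Polyhedral Projection and Parametric Programming by Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones, Kerrigan and Maciejowski showed that polyhedral projection and parametric linear programming reduce to each other in polynomial time. This note gives a shorter proof. First, the usual epigraph argument solves a parametric linear program (PLP) with a full-dimensional admissible set and finite optima by one projection. Second, the converse is proved without duality. If the origin is interior to the projection of $\{(x,y)\mid Cx+Dy\le b\}$, then the nonconstant pieces of $\min\{t\mid Cx+Dy\le tb,\ t\ge1\}$ are exactly the irredundant inequalities of the projection. One ordinary linear program and Gaussian elimination reduce every rational polyhedron to this case. The particular PLP of the original paper is also treated, using duality. Whenever its normalizing vector exists, it gives an irredundant description of a nonempty bounded projection. For unbounded projections it needs a small correction, which we supply.

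## 1 Introduction

This note concerns the equivalence, due to Jones, Kerrigan and Maciejowski [1], between projecting a polyhedron given by inequalities and solving a parametric linear program. Projection eliminates existentially quantified variables, as required in reachability analysis, and PLPs yield explicit predictive controllers [2]. The equivalence allows an algorithm for either task to be used for the other.

Solving a PLP by projection is the easy direction. The substance lies in the converse, which asks for a PLP whose value function displays the inequalities of the projection *with no redundant ones among them*.

The earlier reductions of this kind known to us work with Farkas multipliers. In [1], the projection lemma produces a cone of valid inequalities, and irredundant inequalities are identified with its extreme rays. The cone is then cut to a polytope, whose vertices are matched with the regions of a PLP. Howe and King [3] also project by optimizing a parametric objective over multipliers. The work closest to ours is that of Maréchal, Monniaux and Périn [4] (see also [5]), who normalize the multipliers at an interior point and show that the result is free of redundancy. In related work, Conforti and Wolsey [6] obtain a single facet, almost surely, from one linear program, and Löhne and Weißing [7] prove projection equivalent to multiple objective linear programming.

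The proof given here uses no multipliers. Multiplying the right-hand side of the constraints by $t\ge1$ dilates the projection by $t$. The least dilation containing a given point is the maximum of $1$ and the normalized left-hand sides of the inequalities of the projection. A point showing that an inequality is irredundant is then a point at which its term is strictly the largest. Cones, extreme rays and vertices play no part, and bounded and unbounded projections are handled together.

The ingredients are classical. The least dilation factor, without the bound $t\ge1$, is the gauge of the projection [8, Sect. 15], and the formula for a polyhedral gauge as a maximum is standard [9]. A scaling variable bounded below by one appears in Freund, Roundy and Todd [10], whose linear program is used in Lemma 3.1. Our contribution is the short argument that results from combining these ideas.

Section 2 solves a PLP by projection, with the same argument as [1]. Section 3 proves the converse for all rational polyhedra and then treats the particular PLP of [1]. Section 4 gives an example, and Sect. 5 concludes.

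### 1.1 Definitions and Notation

A *polyhedron* is the solution set of a finite system of non-strict linear inequalities, called a *description* of it. We write $A_i$ for the $i$th row of $A$ and $\mathbf 1$ for a vector of ones. A *witness* for a row of a description is a point that violates that row and satisfies all the others. A description is *irredundant* if no row can be deleted without changing the set, that is, if every row has a witness. Deleting rows one at a time shows that every polyhedron has such a description.

The projection of a polyhedron onto some of its coordinates is a polyhedron. Indeed, a variable is eliminated by keeping the rows that do not involve it and requiring each of its lower bounds to be at most each of its upper bounds (Fourier elimination).

Let $\Omega\subseteq\mathbb R^d$ be a full-dimensional polyhedron. A *piece* of a function $V:\Omega\to\mathbb R$ is an affine function that agrees with $V$ on a nonempty open subset of the interior of $\Omega$.

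**Lemma 1.1** *Let $\ell_1,\dots,\ell_N$ be affine functions.*

(i) *If $V$ agrees at each point of $\Omega$ with some $\ell_i$, then every piece of $V$ is one of the $\ell_i$.*

(ii) *If $V=\max_j\ell_j$ and $\ell_i$ is strictly the largest at some point of $\Omega$, then $\ell_i$ is a piece of $V$.*

*Proof* (i) An affine function different from every $\ell_i$ can agree with $V$ only within finitely many hyperplanes, and their union has empty interior. (ii) The strict inequalities persist in a neighborhood of the point, and this neighborhood meets the interior of $\Omega$. □

A PLP algorithm covers the admissible parameters by finitely many full-dimensional polyhedral regions and returns an affine formula for the value function on each. By (i), these formulas, with repetitions removed, are exactly the pieces. They are the only part of the output that we use.

Statements about running time refer to rational data. A conversion is *polynomial* if its running time is polynomial in the size of the problem and of the output being converted.

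## 2 Solving a Parametric Linear Program via One Projection

Given a polyhedron $P$ and a vector $c$, consider the PLP

$$V(\theta)=\min_u\ c^Tu\quad\text{s.t.}\quad(\theta,u)\in P.\tag{1}$$

Its *admissible set* $\Omega$ is the projection of $P$ onto $\theta$. As in [1], we assume that $\Omega$ is full-dimensional and that (1) has an optimal solution for every $\theta\in\Omega$.

**Theorem 2.1** *After positive scaling of its rows, any description of the projection of $\{(\theta,J,u)\mid(\theta,u)\in P,\ c^Tu\le J\}$ onto $(\theta,J)$ has the form*

$$H\theta\le h,\qquad J\ge\ell_i(\theta),\quad i=1,\dots,N,\tag{2}$$

*with $N\ge1$ and each $\ell_i$ affine. Then $\Omega=\{\theta\mid H\theta\le h\}$, and $\Omega$ is covered by the regions*

$$R_i=\{\theta\in\Omega\mid\ell_i(\theta)\ge\ell_j(\theta)\text{ for all }j\}.$$

*On $R_i$, the value is $V(\theta)=\ell_i(\theta)$ and the set of optimizers is $\{u\mid(\theta,u)\in P,\ c^Tu=\ell_i(\theta)\}$. If (2) is irredundant, then the $\ell_i$ are distinct and are exactly the pieces of $V$.*

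*Proof* The projection is $\{(\theta,J)\mid\theta\in\Omega,\ J\ge V(\theta)\}$. It is nonempty and $J$ may be increased freely, so no row bounds $J$ from above. Since $V$ is finite, some row bounds $J$ from below. This gives the form (2).

For fixed $\theta$, system (2) has a solution $J$ exactly when $H\theta\le h$, and the least solution is $\max_i\ell_i(\theta)$. This identifies $\Omega$ and $V$, and hence the regions and the optimizers.

Finally, a witness $(\theta,J)$ for the row $J\ge\ell_i(\theta)$ satisfies $\theta\in\Omega$ and $\ell_i(\theta)>J\ge\ell_j(\theta)$ for all $j\ne i$. Lemma 1.1 gives the last claim. □

Both conversions are polynomial. The input gains one variable and one row, and the output is obtained by scaling and copying rows.

## 3 Solving a Projection via One Parametric Linear Program

In this section $x\in\mathbb R^d$ with $d\ge1$, and

$$P=\{(x,y)\mid Cx+Dy\le b\},\qquad Q=\{x\mid\exists y,\ (x,y)\in P\}.$$

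We seek an irredundant description of $Q$. Consider the following instance of (1):

$$V(\theta)=\min_{y,t}\ t\quad\text{s.t.}\quad C\theta+Dy\le tb,\quad t\ge1.\tag{3}$$

**Theorem 3.1** *Let the origin be interior to $Q$. Then (3) has an optimal solution for every $\theta\in\mathbb R^d$. The pieces of $V$ are the constant $1$ and nonzero linear functions $G_1\theta,\dots,G_N\theta$, and $Gx\le\mathbf 1$ is an irredundant description of $Q$.*

*Proof* Take an irredundant description of $Q$. No row has a zero left-hand side and the origin is interior, so all right-hand sides are positive. Scale the description to $Gx\le\mathbf 1$. For $t\ge1$, division by $t$ gives

$$\exists y:\ C\theta+Dy\le tb\quad\Longleftrightarrow\quad\theta/t\in Q\quad\Longleftrightarrow\quad G\theta\le t\mathbf 1.$$

Hence the minimum in (3) is attained, and

$$V(\theta)=\max\{1,\ G_1\theta,\dots,G_N\theta\}.$$

The term $1$ is strictly the largest at the origin. The term $G_i\theta$ is strictly the largest at a witness for row $i$, since there $G_i\theta>1\ge G_j\theta$ for all $j\ne i$. By Lemma 1.1, these terms are exactly the pieces of $V$. □

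*Remark 3.1* The matrix $G$ is not needed to set up (3). It is read off from the solution by discarding the constant piece. The bound $t\ge1$ makes the division legitimate. It also ensures that there is always exactly one piece to discard, whether or not $Q$ is bounded.

*Remark 3.2* The dual of (3) maximizes $w^TC\theta+\mu$ subject to $D^Tw=0$, $b^Tw+\mu=1$ and $w,\mu\ge0$. This is the feasible set of [4], as presented in [5, Sect. 3.3.1], normalized at the origin. The program used there is equivalent to maximizing $w^TC\theta$ alone.

### 3.1 Arbitrary Polyhedra

The hypothesis of Theorem 3.1 can be arranged by a standard change of coordinates. We use the facts that rational linear programs can be solved, and Gaussian elimination carried out, in polynomial time [11, Theorems 13.4 and 3.3].

**Lemma 3.1** *For rational $C,D,b$, one can in polynomial time either find that $P$ is empty, or find a point $x^0$ and an invertible matrix $[B\ \ B']$ with the following property. In the coordinates $(\theta,\eta)$ defined by $x=x^0+B\theta+B'\eta$, the set $Q$ is $Q'\times\{0\}$, and the origin is interior to $Q'$.*

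*Proof* Put $A=[C\ \ D]$ and $z=(x,y)$. Following [10], solve

$$\max_{z,s,t}\ \mathbf 1^Ts\quad\text{s.t.}\quad Az+s\le tb,\quad0\le s\le\mathbf 1,\quad t\ge1.$$

This program is feasible exactly when $P\neq\emptyset$. In that case, let $E$ index the rows that hold with equality throughout $P$. Every feasible solution has $z/t\in P$, and hence $s_i=0$ for $i\in E$. By averaging, some point of $P$ satisfies all the other rows strictly. A large multiple of this point gives a feasible solution with $s_i=1$ for all $i\notin E$. An optimal solution therefore reveals $E$, and $z^0=z/t=(x^0,y^0)$ satisfies every row outside $E$ strictly.

Let $A_E$ consist of the rows indexed by $E$. Then $P$ lies in $z^0+\ker A_E$ and contains a relative neighborhood of $z^0$ there. Let $L$ be the projection of $\ker A_E$ onto $x$. A linear surjection is open, so $Q$ lies in $x^0+L$ and contains a relative neighborhood of $x^0$ there. Use Gaussian elimination to find a basis $B$ of $L$ and complete it to a basis $[B\ \ B']$ of $\mathbb R^d$. □

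**Theorem 3.2** *For every rational polyhedron $P$, an irredundant description of $Q$ is obtained from the pieces of at most one PLP of the form (3). The conversions of input and output are polynomial.*

*Proof* Apply Lemma 3.1. If $P$ is empty, return $0\le-1$. Otherwise, $Q'$ is the projection onto $\theta$ of

$$\{(\theta,y)\mid CB\theta+Dy\le b-Cx^0\},$$

and Theorem 3.1 gives an irredundant description $G\theta\le\mathbf 1$ of it. (If $B$ has no columns, then $G$ is empty and no PLP is needed.) The system

$$G\theta\le\mathbf 1,\qquad\eta\le0,\qquad-\eta\le0$$

describes $Q$ in the new coordinates. The rows of $G$ keep their witnesses, with $\eta=0$. The other rows have witnesses with $\theta=0$ and $\pm\eta$ a unit coordinate vector. Substituting $(\theta,\eta)=[B\ \ B']^{-1}(x-x^0)$ preserves irredundancy and takes polynomial time. □

Theorems 2.1 and 3.2 together give the main result of [1].

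**Corollary 3.1** *For rational data, computing an irredundant description of a projection and solving a PLP under the assumptions of Sect. 2 each reduce to at most one instance of the other, with polynomial conversions of input and output.*

### 3.2 The Program with the Parameter in the Cost

The equivalence is now proved. Theorem 3.2 of [1] also makes a claim about one particular PLP, and the witness argument settles this as well. Let

$$S=\{(C^Tw,\ b^Tw)\mid D^Tw=0,\ w\ge0\}\subseteq\mathbb R^{d+1}.$$

As in [1], suppose that a vector $a$ is given with $a^T\sigma>0$ for all nonzero $\sigma\in S$. For $\theta\in\mathbb R^{d+1}$, the program is

$$U(\theta)=\max_\sigma\ \theta^T\sigma\quad\text{s.t.}\quad\sigma\in S,\quad a^T\sigma=1.\tag{4}$$

The claim in [1] is that the pieces of $U$ give an irredundant description of $Q$ for any polyhedron $P$. This can fail when $Q$ is unbounded, as Sect. 4 shows. The next theorem proves the claim unchanged for nonempty bounded $Q$. For unbounded $Q$, the correction is to append the trivial row $0\le1$, as is also done in [4], and to discard the trivial piece.

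Since (4) is defined by multipliers, we need linear programming duality [11, Corollary 7.1g]: if $\max\{c^Tz\mid Az\le b\}=\delta$ is finite, then $(c^T,\delta)$ is a nonnegative combination of the rows of $[A\ \ b]$.

**Theorem 3.3** *Let $P$ be nonempty and let $a$ be as above. Suppose that $Q$ is bounded, or that the system defining $P$ contains the row $0\le1$. Then the pieces of $U$ are linear functions $[F_i\ \ f_i]\theta$, and the inequalities $F_ix\le f_i$ with $F_i\ne0$ form an irredundant description of $Q$. If $Q$ is bounded, then every $F_i$ is nonzero.*

*Proof* Identify an inequality $\alpha^Tx\le\beta$ with the vector $(\alpha,\beta)$, and write $e=(0,1)$ for the trivial inequality. Let $Gx\le g$ be an irredundant description of $Q$, so that no $G_i$ is zero. Let $S'$ be the cone generated by the rows of $[G\ \ g]$.

Every element of $S$ or $S'$ is valid on $Q$. Conversely, if $\beta=\max_{x\in Q}\alpha^Tx$ is finite, then duality, applied to $P$ and to $Gx\le g$, places $(\alpha,\beta)$ in both cones. Every valid inequality is such a sharp one plus a nonnegative multiple of $e$, so

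$$S+\mathbb R_+e=S'+\mathbb R_+e.$$

If $Q$ is bounded, the sharp upper bounds on $x_1$ and $-x_1$ are nonzero elements of $S\cap S'$. Their sum is a nonnegative multiple of $e$, and it is nonzero because $a$ is positive on both terms. Thus $e\in S\cap S'$ and $S=S'$. Otherwise, the row $0\le1$ gives $e\in S$, and so $S=S'+\mathbb R_+e$.

Hence $S$ is generated by the rows of $[G\ \ g]$, together with $e$ in the second case. Scale these generators so that $a^T\sigma=1$. The feasible set of (4) is their convex hull, so $U$ is the maximum of the corresponding linear functions. If $x$ is a witness for row $i$, then at $\theta=(x,-1)$ the function of row $i$ is positive and all the others are nonpositive. By Lemma 1.1, every row gives a piece, and the only other possible piece comes from $e$. □

*Remark 3.3* If $x^0$ is interior to $Q$, then $a=(-x^0,1)$ is a suitable vector. If $P\neq\emptyset$ and $S\ne\{0\}$ but neither alternative in Theorem 3.3 holds, then $S$ still consists of valid inequalities and contains the rows of $[G\ \ g]$. Thus $Q=\{x\mid U(x,-1)\le0\}$ remains true, and only irredundancy can be lost.

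## 4 Example

Let

$$P=\{(x,y)\in\mathbb R^2\mid x+y\le1,\ \ x-y\le1,\ \ -y\le1\},$$

so that $Q=(-\infty,1]$. Program (3) minimizes $t\ge1$ subject to $\theta+y\le t$, $\theta-y\le t$ and $-y\le t$. The first two rows imply $\theta\le t$, and taking $y=0$ shows that

$$V(\theta)=\max\{1,\theta\}.$$

The only nonconstant piece gives $x\le1$.

For program (4), the multipliers are generated by $(1,1,0)$ and $(1,0,1)$, so $S$ is generated by $(1,1)$ and $(1,2)$. With $a=(0,1)$,

$$U(\theta)=\max\{\theta_1+\theta_2,\ \tfrac12\theta_1+\theta_2\}.$$

Both terms are pieces. They give $x\le1$ and $\tfrac12x\le1$, and the second inequality is redundant. Thus [1, Theorem 3.2] needs an additional hypothesis as printed. After the row $0\le1$ is appended, $U(\theta)=\max\{\theta_1+\theta_2,\ \theta_2\}$. Discarding the trivial piece leaves $x\le1$, in agreement with Theorem 3.3.

## 5 Conclusions

Both directions of the equivalence rest on one observation: a witness for an inequality is a point at which the corresponding term of a maximum is strictly the largest. Applied to an epigraph, it gives the pieces of a PLP. Applied to the dilations of a projection about an interior point, it gives the irredundant inequalities of that projection, without duality or polarity. A polynomial-time change of coordinates extends this reduction to all rational polyhedra.
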